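# A SHORT PROOF OF THE MEAN SQUARE CONSISTENCY OF KERNEL DENSITY ESTIMATES FOR SPATIAL FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the two theorems of Basse, Dabo-Niang and Diop on the mean square consistency of kernel density estimates for a mixing random field with values in a semi-metric space. A single count of lattice points bounds the variance from above and from below. Our local dependency condition is weaker than theirs, and its exponent cannot be lowered.

**Key Words:** Kernel density estimation; Mixing random field; Functional data.

## 1. Introduction

Observations made at neighbouring locations are usually dependent (Cressie (1991), Guyon (1995)), and in many applications each observation is a curve (Ferraty and Vieu (2006)). Basse, Dabo-Niang and Diop (2008), hereafter BDD, study density estimation for such data. Their Theorem 1 characterizes the radii for which the naive estimate is consistent in mean square, and their Theorem 2 gives the consistency of a general kernel estimate. Our aim is a short proof of both.

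Kernel density estimates for real random fields are studied by Tran (1990) and El Machkouri (2011), among others. For functional variables, see Dabo-Niang (2002) and Dabo-Niang and Yao (2013). The usual treatment of the variance, found in Masry (1986) and Tran (1990), separates near pairs of sites from distant ones. BDD do this for each estimate in turn, with a moment covariance inequality, a cut-off distance and five auxiliary exponents. The simplest related argument that we know concerns real time series: Bosq (1998, Chapter 2) and Johannes and Subba Rao (2007) bound each covariance by the smaller of a local term and a mixing term, and then split the sum.

We do not split the sum. We count the sites at which the covariance exceeds a level $u$, and integrate in $u$. No parameter has to be chosen and no covariance inequality has to be quoted. The computation covers both estimates, and it also gives the lower bound on the variance that the necessity part requires (BDD have only an upper bound). The devices themselves are classical. Writing a covariance as an integral of covariances of indicators is due to Hoeffding (see Lehmann (1966)), counting the lags above a level is the idea behind the inverse mixing rate of Rio (1993, 2000), and the bias is handled as in Parzen (1962).

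The local dependency condition of BDD is stated as an equality but used as an upper bound, and we treat both readings. With the equality, we obtain their theorems for every mixing exponent $\theta>2N$. With the upper bound, we obtain them for $\theta\ge N(1+1/\varepsilon_1)$, which contains the range where their argument applies, and we show that they are false for smaller $\theta>2N$.

Section 2 describes the model, Section 3 states three lemmas, and Section 4 states the consistency results. All proofs are in Section 5.

## 2. Spatial density estimator

Let $(\mathcal E,d)$ be a separable semi-metric space. Let $\mu$ be a $\sigma$-finite Borel measure giving finite positive mass to every open ball. By a *field* we mean a strictly stationary $\mathcal E$-valued process $(X_{\mathbf i},\ \mathbf i\in\mathbb Z^N)$ whose marginal law has a density $f$ with respect to $\mu$.

The field is observed on $\mathcal I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$, which has $\widehat{\mathbf n}=n_1\cdots n_N$ sites. Limits are taken as $\min_k n_k\to\infty$ with the ratios $n_j/n_k$ bounded. The letters $C$ and $c$ denote positive constants independent of $\mathbf n$ and of the sites, and $V$ denotes the variance.

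Fix $x\in\mathcal E$. Given measurable kernels $K_{\mathbf n}\ge0$ and numbers $a_{\mathbf n}>0$, $r_{\mathbf n}>0$, the general and the naive estimates are

$$f_{\mathbf n}(x)=\frac1{\widehat{\mathbf n}a_{\mathbf n}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K_{\mathbf n}(d(X_{\mathbf i},x)),\qquad \hat f^1_{\mathbf n}(x)=\frac1{\widehat{\mathbf n}\mu(B_{\mathbf n})}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\mathbb 1_{B_{\mathbf n}}(X_{\mathbf i}),$$

where $B_{\mathbf n}$ is the closed ball with center $x$ and radius $r_{\mathbf n}$. BDD use $K_{\mathbf n}\geq 0$ tacitly in bounding the bias, and it cannot simply be dropped (Remark 2).

### 2.1. General assumptions

These are the assumptions of BDD. The last three concern only the general estimate.

$F_1$ - The density $f$ is continuous at $x$.

$H_1$ - For every $0<\delta\le\infty$, $\ a_{\mathbf n}^{-1}\int_{d(y,x)<\delta}K_{\mathbf n}(d(y,x))\,d\mu(y)\to1$.

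$H_2$ - $S_{\mathbf n}=\sup_y K_{\mathbf n}(d(y,x))/a_{\mathbf n}<\infty$.

$H_3$ - $\|f\|_\infty<\infty$.

Both estimates have the form

$$G_{\mathbf n}=\frac1{\widehat{\mathbf n}v_{\mathbf n}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}Y_{\mathbf i},\qquad Y_{\mathbf i}=g_{\mathbf n}(X_{\mathbf i})\in[0,1].\tag{1}$$

For the naive estimate, $v_{\mathbf n}=\mu(B_{\mathbf n})$ and $g_{\mathbf n}=\mathbb 1_{B_{\mathbf n}}$. For the general one, $v_{\mathbf n}=1/S_{\mathbf n}$ and $g_{\mathbf n}=K_{\mathbf n}(d(\cdot,x))/(a_{\mathbf n}S_{\mathbf n})$. Note that $S_{\mathbf n}>0$ for large $\mathbf n$ by $H_1$.

### 2.2. Dependency conditions

#### 2.2.1. Mixing condition

We need mixing only between two single sites. For some $A>0$ and $\theta>2N$, all $\mathbf i\ne\mathbf j$, and all events $D\in\sigma(X_{\mathbf i})$, $D'\in\sigma(X_{\mathbf j})$, we assume

$$|P(D\cap D')-P(D)P(D')|\le A\|\mathbf i-\mathbf j\|^{-\theta}.\tag{2}$$

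We write $\rho=N/\theta$, so that $\rho<1/2$.

BDD assume more. For finite sets of sites $E,E'$, they require the strong mixing coefficient between $(X_{\mathbf i})_{\mathbf i\in E}$ and $(X_{\mathbf i})_{\mathbf i\in E'}$ to satisfy

$$\alpha(E,E')\le C\,\psi(\operatorname{Card}E,\operatorname{Card}E')\operatorname{dist}(E,E')^{-\theta},\tag{3}$$

where $\psi(n,m)$ is at most $C\min(n,m)$ or at most $C(n+m+1)^{\tilde\beta}$. Taking singletons gives (2), whatever $\psi$ is.

#### 2.2.2. Local dependency condition

Our condition is

$$\operatorname{cov}(Y_{\mathbf i},Y_{\mathbf j})\le C\,v_{\mathbf n}^{1/(1-\rho)}\qquad\text{for all }\mathbf i\ne\mathbf j.\tag{$L$}$$

In the notation (1), conditions (6) and (7) of BDD both say that, for some $\varepsilon_1\in(0,1)$,

$$E(Y_{\mathbf i}Y_{\mathbf j})=v_{\mathbf n}^{1+\varepsilon_1}\qquad\text{for all }\mathbf i,\mathbf j.\tag{$L_=$}$$

Their proof uses only the consequence

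$$E(Y_{\mathbf i}Y_{\mathbf j})\le C\,v_{\mathbf n}^{1+\varepsilon_1}\qquad\text{for all }\mathbf i\ne\mathbf j.\tag{$L_\le$}$$

## 3. Preliminary results

The first lemma deals with the bias.

**Lemma 1.** *Assume $F_1$. If $r_{\mathbf n}\to0$, then $E\hat f^1_{\mathbf n}(x)\to f(x)$. If $H_1$–$H_3$ hold, then $Ef_{\mathbf n}(x)\to f(x)$.*

The second contains all the work on the variance.

**Lemma 2.** *Assume (2). Let $b\ge0$, $c_{\mathbf j}=\operatorname{cov}(Y_{\mathbf 0},Y_{\mathbf j})$ and $T=\sum_{\mathbf i\in\mathcal I_{\mathbf n}}Y_{\mathbf i}$. The following hold with $C=3^NA^\rho/(1-\rho)$.*

*(i) If $c_{\mathbf j}\le b$ for all $\mathbf j\ne\mathbf 0$, then $V(T)\le\widehat{\mathbf n}\,\big(V(Y_{\mathbf 0})+Cb^{1-\rho}\big)$.*

*(ii) If $c_{\mathbf j}\ge-b$ for all $\mathbf j\ne\mathbf 0$, then $V(T)\ge\widehat{\mathbf n}\,\big(V(Y_{\mathbf 0})-Cb^{1-\rho}\big)$.*

The third compares the local conditions.

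**Lemma 3.** *Assume (2). Then $(L_=)$ implies $(L)$. If $\theta\ge N(1+1/\varepsilon_1)$, then $(L_\le)$ also implies $(L)$.*

## 4. Mean square consistency results

We begin with the naive estimate. As in BDD, the measure $\mu$ is here diffuse, that is, without atoms. As in their proof, which selects a density of its own, necessity refers to consistency for all the densities of the model. For one fixed density it is false (Remark 2).

**Theorem 1.** *Let $\mu$ be diffuse and $\theta>2N$. The conditions*

$$r_{\mathbf n}\to0\quad\text{and}\quad\widehat{\mathbf n}\mu(B_{\mathbf n})\to\infty\tag{4}$$

*hold if and only if*

$$E\big(\hat f^1_{\mathbf n}(x)-f(x)\big)^2\to0\tag{5}$$

*for every field satisfying $F_1$, (2) and $(L)$. Moreover, $\widehat{\mathbf n}\mu(B_{\mathbf n})\to\infty$ as soon as (5) holds for one field satisfying (2) with $f(x)>0$.*

For the general estimate we have the following.

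**Theorem 2.** *Assume $F_1$, $H_1$–$H_3$, $(L)$, and (2) with $\theta>2N$. If $\widehat{\mathbf n}/S_{\mathbf n}\to\infty$, then*

$$E\big(f_{\mathbf n}(x)-f(x)\big)^2\to0.$$

Case (a) of the next statement gives Theorems 1 and 2 of BDD.

**Corollary 1.** *Both theorems remain true, under either mixing condition (2) or (3), when $(L)$ is replaced by one of the following:*

*(a) $(L_=)$, with any $\theta>2N$ and any $\varepsilon_1\in(0,1)$, it being supposed as in BDD that some field satisfies the hypotheses;*

*(b) $(L_\le)$, with $\theta\ge N(1+1/\varepsilon_1)$.*

The range in (b) is the largest possible, by the following result. It is not used in the proofs of the theorems.

**Proposition 1.** *Let $0<\varepsilon_1<1$ and $2N<\theta<N(1+1/\varepsilon_1)$. Take $\mathcal E=[0,1]$ with Lebesgue measure, and $x=0$. There exist radii satisfying (4), and a field with a continuous density satisfying $(L_\le)$ and (3) with $\psi(n,m)=\min(n,m)$, such that*

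$$\liminf V\big(\hat f^1_{\mathbf n}(0)\big)>0.$$

In this example the naive kernel satisfies $H_1$–$H_3$, so the restriction in (b) is needed for both theorems. For $N=1$, the same threshold appears as a sufficient condition in Bosq (1998) and Johannes and Subba Rao (2007), under assumptions on joint densities.

**Remark 1.** Case (b) is the one with statistical content, because the equality $(L_=)$ is degenerate. By the proof of Lemma 3 it forces $EG_{\mathbf n}=v_{\mathbf n}^{(\varepsilon_1-1)/2}$, which is incompatible with the conclusion of Lemma 1 when $v_{\mathbf n}\to0$. Matsuoka and Torrent (2026) make a similar observation about two-sided bounds on joint small ball probabilities.

Under $(L_\le)$, the proof of Lemma 5 of BDD needs $a>N/\theta$ and $\gamma\in(0,1)$ such that

$$\frac{\varepsilon_1}{a}-\frac{N+\varepsilon_1}{N(1-\gamma)}>1.$$

This requires $\theta>1+2N/\varepsilon_1$, a strictly smaller range than that of (b).

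**Remark 2.** Neither of the two conventions taken from the proofs of BDD can be omitted.

First, let the $X_{\mathbf i}$ be independent and uniform on $\mathcal E=[0,1]$, with Lebesgue measure and $r_{\mathbf n}=1$. Then $(L_=)$ holds and $\hat f^1_{\mathbf n}(x)=f(x)$. Thus (5) for one density does not imply $r_{\mathbf n}\to0$.

Second, take $\mathcal E=[0,2]$ with Lebesgue measure plus a unit mass at $1$. Let $X_{\mathbf i}\equiv1$, $f=\mathbb 1_{\{1\}}$ and $x=0$. Put $a_{\mathbf n}=\widehat{\mathbf n}^{-1/2}$ and $m_{\mathbf n}=a_{\mathbf n}^{(\varepsilon_1-1)/2}$. The signed kernel

$$K_{\mathbf n}=\mathbb 1_{[0,a_{\mathbf n})}+m_{\mathbf n}a_{\mathbf n}\mathbb 1_{\{1\}}-m_{\mathbf n}\mathbb 1_{(1,1+a_{\mathbf n}]}$$

has $S_{\mathbf n}=\widehat{\mathbf n}^{1/2}$, and $F_1$, $H_1$–$H_3$, (3) and $(L_=)$ hold. Yet $f_{\mathbf n}(0)=m_{\mathbf n}\to\infty$.

### 4.1. Conclusion

The consistency of both estimates rests on one fact: under (2), covariances that are each at most $b$ add up to at most $Cb^{1-N/\theta}$ per site. Applied to the positive covariances, it gives sufficiency. Applied to the negative ones, it shows that $\widehat{\mathbf n}\mu(B_{\mathbf n})\to\infty$ is necessary. Only the laws of the pairs $(X_{\mathbf i},X_{\mathbf j})$ are involved.

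## 5. Appendix

**Proof of Lemma 1.** The mean of $\hat f^1_{\mathbf n}(x)$ is the average of $f$ over $B_{\mathbf n}$, which tends to $f(x)$ by $F_1$.

For the general estimate put $w_{\mathbf n}=K_{\mathbf n}(d(\cdot,x))/a_{\mathbf n}$. For every $\delta>0$,

$$\Big|Ef_{\mathbf n}(x)-f(x)\int w_{\mathbf n}\,d\mu\Big|\le\sup_{d(y,x)<\delta}|f(y)-f(x)|\int w_{\mathbf n}\,d\mu+\|f\|_\infty\int_{d(y,x)\ge\delta}w_{\mathbf n}\,d\mu.$$

By $H_1$, applied with $\infty$ and with $\delta$, we have $\int w_{\mathbf n}\,d\mu\to1$ and the last integral tends to $0$. Let $\mathbf n\to\infty$ and then $\delta\to0$. □

**Proof of Lemma 2.** Since $Y_{\mathbf i}=\int_0^1\mathbb 1_{\{Y_{\mathbf i}>s\}}\,ds$, Fubini's theorem and (2) give, for $\mathbf j\ne\mathbf 0$,

$$|c_{\mathbf j}|=\Big|\int_0^1\!\!\int_0^1\operatorname{cov}\big(\mathbb 1_{\{Y_{\mathbf 0}>s\}},\mathbb 1_{\{Y_{\mathbf j}>t\}}\big)\,ds\,dt\Big|\le A\|\mathbf j\|^{-\theta}.\tag{6}$$

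For every $R>0$, at most $(3R)^N$ nonzero sites have norm at most $R$. Hence $|c_{\mathbf j}|>u$ for at most $3^N(A/u)^\rho$ nonzero sites, and

$$\sum_{\mathbf j\ne\mathbf 0}\min(|c_{\mathbf j}|,b)=\int_0^b\operatorname{Card}\{\mathbf j\ne\mathbf 0:|c_{\mathbf j}|>u\}\,du\le\int_0^b3^N(A/u)^\rho\,du=Cb^{1-\rho}.$$

By stationarity,

$$V(T)-\widehat{\mathbf n}V(Y_{\mathbf 0})=\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\ \sum_{\mathbf j\ne\mathbf 0:\ \mathbf i+\mathbf j\in\mathcal I_{\mathbf n}}c_{\mathbf j}.$$

It remains to note that $c_{\mathbf j}\le\min(|c_{\mathbf j}|,b)$ in case (i), and $-c_{\mathbf j}\le\min(|c_{\mathbf j}|,b)$ in case (ii). □

**Proof of Lemma 3.** Fix $\mathbf n$. Under $(L_=)$, the covariance $c_{\mathbf j}=v_{\mathbf n}^{1+\varepsilon_1}-(EY_{\mathbf 0})^2$ does not depend on $\mathbf j$. It is therefore zero by (6), and $(L)$ holds.

The inequality $\theta\ge N(1+1/\varepsilon_1)$ means that $1+\varepsilon_1\ge1/(1-\rho)$. Since $c_{\mathbf j}\le E(Y_{\mathbf 0}Y_{\mathbf j})$, condition $(L_\le)$ then gives $(L)$ when $v_{\mathbf n}\le1$. When $v_{\mathbf n}>1$, it suffices that $c_{\mathbf j}\le1$. □

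**Proof of Theorem 1.** *Sufficiency.* For any estimate of the form (1) we have $V(Y_{\mathbf 0})\le EY_{\mathbf 0}=v_{\mathbf n}EG_{\mathbf n}$. Under $(L)$, Lemma 2(i) applies with $b=Cv_{\mathbf n}^{1/(1-\rho)}$ and yields

$$E\big(G_{\mathbf n}-f(x)\big)^2\le\big(EG_{\mathbf n}-f(x)\big)^2+\frac{EG_{\mathbf n}+C}{\widehat{\mathbf n}v_{\mathbf n}}.\tag{7}$$

For the naive estimate, the right-hand side tends to $0$ by (4) and Lemma 1.

*Necessity of $r_{\mathbf n}\to0$.* Let $O_h$ be the open ball with center $x$ and radius $h$. Let $X^h$ be an independent field with density $\mathbb 1_{O_h}/\mu(O_h)$. It satisfies $F_1$, (2) and $(L)$. The set $\{y:d(y,x)=0\}$ cannot be split by a Borel set, so it is null because $\mu$ is diffuse. Thus $\mu(O_h)\to0$ as $h\to0$.

Suppose that $r_{\mathbf n}\ge h>0$ along some sequence $\mathbf n\to\infty$, and choose $h'<h$ with $\mu(O_{h'})<\mu(O_h)$. Along this sequence, every observation from $X^h$ or $X^{h'}$ lies in $B_{\mathbf n}$. For both fields the estimate is then the same number $1/\mu(B_{\mathbf n})$. It cannot converge both to $1/\mu(O_h)$ and to $1/\mu(O_{h'})$, so (5) fails for one of them.

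*Necessity of $\widehat{\mathbf n}\mu(B_{\mathbf n})\to\infty$.* Let (5) hold for a field satisfying (2) with $f(x)>0$; for the equivalence one may take $X^1$. Put $p=P(X_{\mathbf 0}\in B_{\mathbf n})$. By (5), $p/v_{\mathbf n}\to f(x)$ and $V(\hat f^1_{\mathbf n}(x))\to0$.

Suppose that $\widehat{\mathbf n}v_{\mathbf n}$ is bounded along some sequence $\mathbf n\to\infty$. Along it, $v_{\mathbf n}\to0$ and hence $p\to0$. We always have $c_{\mathbf j}\ge-p^2$, and $2(1-\rho)>1$. Lemma 2(ii) therefore gives

$$V\big(\hat f^1_{\mathbf n}(x)\big)\ge\frac{p-p^2-Cp^{2(1-\rho)}}{\widehat{\mathbf n}v_{\mathbf n}^2}=\frac{f(x)+o(1)}{\widehat{\mathbf n}v_{\mathbf n}}.$$

This does not tend to $0$, a contradiction. □

**Proof of Theorem 2.** Apply (7) with $v_{\mathbf n}=1/S_{\mathbf n}$, and use Lemma 1. □

**Proof of Corollary 1.** Sufficiency follows from Lemma 3, and the last assertion of Theorem 1 uses no local condition. For necessity we check that the test fields belong to the new model. Being independent, they satisfy (3).

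In case (b), their densities are bounded. For $\mathbf i\ne\mathbf j$ we get $E(Y_{\mathbf i}Y_{\mathbf j})=p^2\le p^{1+\varepsilon_1}\le Cv_{\mathbf n}^{1+\varepsilon_1}$, which is $(L_\le)$.

In case (a), take a field satisfying the hypotheses. The choice $\mathbf i=\mathbf j$ gives $p=v_{\mathbf n}^{1+\varepsilon_1}>0$, and the proof of Lemma 3 gives $p^2=v_{\mathbf n}^{1+\varepsilon_1}$. Hence $\mu(B_{\mathbf n})=1$ for all $\mathbf n$, so $\widehat{\mathbf n}\mu(B_{\mathbf n})\to\infty$ and $h=\inf r_{\mathbf n}>0$. With this $h$, the fields $X^h$ and $X^{h'}$ have $Y_{\mathbf i}=1$ almost surely, so they satisfy $(L_=)$. □

**Proof of Proposition 1.** We use a Boolean model of random cubes. Bounding mixing coefficients through the Poisson points that influence both sets of sites is a known device; see for instance Dombry and Eyi-Minko (2012).

*The field.* Take a Poisson process on $\mathbb R^N\times(0,1)$ with intensity $u^\rho\,dz\,du$. To a point $(z,u)$ attach the cube $z+[0,u^{-1/\theta}]^N$, and call $u$ its mark. This cube has volume $u^{-\rho}$. Hence the marks of the cubes containing a given site form a Poisson process of rate one on $(0,1)$.

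Let $M_{\mathbf i}$ be the smallest mark of a cube containing $\mathbf i$, with $M_{\mathbf i}=1$ if there is none. Let the $U_{\mathbf i}$ be uniform on $[0,1]$, independent of each other and of the cubes. Set

$$X_{\mathbf i}=\min\big(U_{\mathbf i},\,M_{\mathbf i}^{1/(1+\varepsilon_1)}\big).$$

This process is strictly stationary. For $0<r<1$ and $s=r^{1+\varepsilon_1}$ we have $P(X_{\mathbf i}>r)=(1-r)e^{-s}$, so $X_{\mathbf i}$ has a continuous density on $[0,1]$. For $\mathbf i\ne\mathbf j$,

$$P(X_{\mathbf i}\le r,\ X_{\mathbf j}\le r)\le r^2+2s\le3r^{1+\varepsilon_1},$$

which gives $(L_\le)$.

*Mixing.* Let $E,E'$ be finite sets of sites at distance $t>0$, with $\operatorname{Card}E\le\operatorname{Card}E'$. A cube meeting both has mark at most $(\sqrt N/t)^\theta$. The probability that such a cube exists is thus at most $q=(\sqrt N/t)^\theta\operatorname{Card}E$.

Recompute $(X_{\mathbf i})_{\mathbf i\in E}$ after deleting all cubes that meet $E'$. The new vector is independent of $(X_{\mathbf j})_{\mathbf j\in E'}$, and it differs from the old one with probability at most $q$. Hence $\alpha(E,E')\le2q$, which is (3) with $\psi=\min$.

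*Covariances.* Put $Y_{\mathbf i}=\mathbb 1_{\{X_{\mathbf i}\le r\}}$. For $\mathbf i\ne\mathbf j$, let $\lambda_{\mathbf{ij}}$ be the mean number of cubes of mark at most $s$ that contain both sites. Then

$$\operatorname{cov}(Y_{\mathbf i},Y_{\mathbf j})=\operatorname{cov}(1-Y_{\mathbf i},1-Y_{\mathbf j})=(1-r)^2e^{-2s}\big(e^{\lambda_{\mathbf{ij}}}-1\big)\ge0.$$

Put $\ell=s^{-1/\theta}$. If $\max_k|i_k-j_k|\le\ell/2$, then

$$\lambda_{\mathbf{ij}}=\int_0^su^\rho\prod_{k=1}^N\big(u^{-1/\theta}-|i_k-j_k|\big)\,du\ge2^{-N}s.$$

For such pairs the covariance is at least $cs$ when $r\le1/2$.

*The radii.* Let $\kappa=2-(1+\varepsilon_1)(1-\rho)$. The assumption $\theta<N(1+1/\varepsilon_1)$ says that $\kappa>1$. Therefore $r=r_{\mathbf n}=\widehat{\mathbf n}^{-1/\kappa}$ satisfies (4). With this choice,

$$\widehat{\mathbf n}r^2=s^{1-\rho}=\ell^Ns.$$

Moreover $\ell\to\infty$ and $\ell^N=\widehat{\mathbf n}r^{1-\varepsilon_1}=o(\widehat{\mathbf n})$, so $\ell=o(\min_kn_k)$. For large $\mathbf n$, each $\mathbf i\in\mathcal I_{\mathbf n}$ thus has at least $c\ell^N$ other sites $\mathbf j\in\mathcal I_{\mathbf n}$ with $\max_k|i_k-j_k|\le\ell/2$. Since no covariance is negative,

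$$V\big(\hat f^1_{\mathbf n}(0)\big)\ge\frac{c\,\widehat{\mathbf n}\,\ell^Ns}{(\widehat{\mathbf n}r)^2}=c.\qquad\square$$
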